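# Uncertainty Sampling Tunes Its Own Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling with a retrained classifier is known to act as preconditioned stochastic gradient descent on the zero-one loss. For a linear classifier, the step size is set by the norm of the weights, which the zero-one loss ignores and which labels on the decision boundary barely constrain. We determine what happens to this norm for possibly misspecified logistic regression with a thin acceptance band. Whenever the boundary converges to a nondegenerate local minimum of the zero-one loss, with normalized curvatures $\kappa_1\le\dots\le\kappa_d$, the norm converges almost surely to the root $\beta^*\in(0,2\kappa_1)$ of $\sum_j\beta/(2\kappa_j-\beta)=d$. The step size therefore always ends up large enough for $\sqrt n$ convergence. We obtain a central limit theorem for the boundary and a limit law for the excess zero-one loss. The mean of this law can be computed without further labels: it is $d/n$ times the density of the fitted logits at zero.

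## 1 Introduction

Uncertainty sampling (Lewis and Gale, 1994) labels a point near the current decision boundary, retrains, and repeats. Mussmann and Liang (2018a) showed that each retraining is a preconditioned stochastic gradient step on a smoothed zero-one loss. This identifies the direction of the step. The user, however, never chooses a learning rate. *What step size does the algorithm choose, and is it a good one?*

After $t$ labels, the boundary of a linear classifier $\theta_t$ turns by an angle of order $1/(t\|\theta_t\|)$, so the question concerns the norm of the weights. Steps of order $1/t$ are fragile: if the constant is too small, the $\sqrt n$ rate is lost. The norm is also the one parameter about which a point on the boundary carries no information. Under misspecification it has no true value, and it is not evident that it converges at all.

In this paper, we show that the norm converges and find its limit. The algorithm learns the norm from the jitter of its own boundary. The direction in which the zero-one loss is flattest jitters the most, and it pulls the norm below the level at which the $\sqrt n$ rate would fail. This gives the exact asymptotic distribution of fully sequential uncertainty sampling under misspecification, with any fixed regularization and without truncation or forced exploration. The equation for the norm also cancels the unknown curvatures from the mean excess loss.

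## 2 Setup

Let $(x,y)\sim p^*$, with $x\in\mathbb R^{d+1}$, $d\ge1$, and $y\in\{-1,1\}$. An intercept is represented by a constant coordinate. The zero-one loss
$$Z(\theta)=\mathbb P(y\,\theta\cdot x<0)+\tfrac12\mathbb P(\theta\cdot x=0)$$
depends only on the direction of $\theta$, which has $d$ degrees of freedom.

**Uncertainty sampling.** We use the streaming algorithm of Mussmann and Liang (2018a), with a shrinking scale applied to the normalized score. Fix any $\lambda>0$ and a seed set of $n_{\rm seed}$ labeled points, either fixed or drawn from $p^*$. For each $t\ge n_{\rm seed}$, compute
$$\theta_t=\arg\min_\theta\ \sum_{i\le t}\log(1+e^{-y_i\theta\cdot x_i})+\lambda\|\theta\|^2,\qquad u_t=\theta_t/\|\theta_t\|.\tag{1}$$
Then draw points $x$ from the stream, accepting each with probability $q(u_t\cdot x/r_t)$. The first accepted point is labeled and becomes $(x_{t+1},y_{t+1})$. If $\theta_t=0$, let $u_t$ be a fixed unit vector. If acceptance has probability zero, take the next point of the stream.

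The following assumptions hold throughout.

**Assumption 1 (Bounded Support, Noisy Labels).** The support of $x$ is bounded, and $\delta\le\mathbb P(y=1\mid x)\le1-\delta$ for some $\delta>0$.

**Assumption 2 (Thin Band).** The function $q:\mathbb R\to[0,1]$ is even, with bounded support and positive integral. The scales $r_t>0$ are deterministic, and $r_t=O(t^{-\gamma})$ for some $\gamma>1/2$.

**Local minima.** We need the distribution to be smooth near the boundary of interest.

**Definition 3 (Regular Direction).** A unit vector $u$ is *regular* if the following hold.

- For $h\in\{1,\,yx,\,xx^\top\}$, the measure $B\mapsto\mathbb E[h\,\mathbf 1\{\theta\cdot x\in B\}]$ has a density $F_h(\theta,s)$ near $s=0$ that is $C^2$ in $(\theta,s)$ near $(u,0)$.
- The density $f(u)=F_1(u,0)$ is positive, and $\Gamma(u)=F_{xx^\top}(u,0)/f(u)$ has rank $d$.

If both classes have smooth positive densities on a sphere centered at the origin, every direction is regular. With an intercept and smooth class densities, every boundary that meets the region of positive density is regular.

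Put $g(u)=F_{yx}(u,0)/f(u)$. Then $g(u)$ and $\Gamma(u)$ are the means of $yx$ and $xx^\top$ on the boundary, so $u\cdot g(u)=0$ and $\Gamma(u)u=0$. Near a regular direction, the gradients of the smoothed losses of Mussmann and Liang converge locally uniformly to $-F_{yx}(\theta,0)$. Hence $Z$ is $C^3$ there and
$$\nabla Z(u)=-f(u)g(u).\tag{2}$$

**Definition 4 (Stable Minimum).** A regular direction $u^*$ is a *stable minimum* if $\nabla Z(u^*)=0$ and $\nabla^2Z(u^*)$ is positive definite on $(u^*)^\perp$. Write $f=f(u^*)$ and $\Gamma=\Gamma(u^*)$. The *slopes* $0<\kappa_1\le\dots\le\kappa_d$ are the eigenvalues of
$$K=\frac2f\,\Gamma^{-1/2}\,\nabla^2Z(u^*)\,\Gamma^{-1/2}\qquad\text{on }(u^*)^\perp.$$

In a well-specified model, every slope equals the norm of the true weights. In general the slopes differ, and $u^*$ need not give the Bayes classifier.

## 3 Theory

Fix a stable minimum $u^*$ and let $\mathcal E=\{u_t\to u^*\}$. Section 3.1 derives the limiting norm informally, and Section 3.2 states the theorem. Section 3.3 gives the fluctuations of the boundary and of the loss. Section 3.4 gives conditions under which $\mathcal E$ occurs. The longer proofs are in the Appendix.

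### 3.1 The Norm as a Step Size

This subsection is motivation only. Suppose that the norm were frozen at $b$. In the coordinates $v=\Gamma^{1/2}(u-u^*)$, the linearized retraining step is
$$v_{t+1}=v_t-\frac{Kv_t-2\varepsilon_{t+1}}{b\,(t+1)},\qquad\operatorname{Cov}(\varepsilon_{t+1})=I.\tag{3}$$
If $b<2\kappa_1$, the $j$th eigencoordinate has asymptotic variance $4/(b(2\kappa_j-b)t)$ (Sacks, 1958). If $b>2\kappa_1$, the error decays only as $t^{-\kappa_1/b}$.

A point queried while the boundary was displaced in direction $j$ lies slightly off the final boundary, and its label reports the slope $\kappa_j$. The fitted norm should therefore be an average of the slopes, weighted by the variances. Self-consistency requires $\sum_j(\kappa_j-b)/(2\kappa_j-b)=0$, or equivalently
$$\sum_{j=1}^d\frac{b}{2\kappa_j-b}=d.\tag{4}$$

### 3.2 Limit of the Norm

The left side of (4) increases from $0$ to $\infty$ on $(0,2\kappa_1)$. Let $\beta^*$ be the unique root in this interval. Every term is at most $1$ when $b=\kappa_1$, and the first term is at most $d$ at the root, so
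$$\kappa_1\le\beta^*\le\frac{2d}{d+1}\,\kappa_1.$$

**Theorem 5 (Limit of the Norm).** *Almost surely on $\mathcal E$,*
$$\|\theta_n\|\to\beta^*,$$
*and the minimum value in (1) after $n$ labels is $n\log2-(d/2+o(1))\log n$.*

Given $u^*$, the limit does not depend on the seed, on $\lambda$, or on the band. The theorem assumes no bound on the norm. Its proof must therefore handle periods in which the norm exceeds $2\kappa_1$ and the variances in Section 3.1 do not exist.

### 3.3 Fluctuations and Excess Zero-One Loss

**Theorem 6 (Central Limit Theorem).** *If $\mathbb P(\mathcal E)>0$, then conditionally on $\mathcal E$,*
$$\sqrt n\,\Gamma^{1/2}(u_n-u^*)\ \Rightarrow\ \mathcal N\Big(0,\ \frac4{\beta^*}(2K-\beta^*I)^{-1}\Big)\qquad\text{on }(u^*)^\perp.$$

Let $\pi_n=f(u_n)/\|\theta_n\|$ be the density at zero of the fitted logit $\theta_n\cdot x$. It depends only on the fitted model and the unlabeled distribution.

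**Corollary 7 (Excess Loss).** *If $\mathbb P(\mathcal E)>0$, then conditionally on $\mathcal E$,*
$$\frac{n\,(Z(\theta_n)-Z(u^*))}{\pi_n}\ \Rightarrow\ \sum_{j=1}^d\omega_jN_j^2,\qquad\omega_j=\frac{\kappa_j}{2\kappa_j-\beta^*},\qquad\sum_j\omega_j=d,$$
*where the $N_j$ are independent standard normals. In particular,*
$$\limsup_{n\to\infty}\ \mathbb P\big(Z(\theta_n)-Z(u^*)>3.85\,d\,\pi_n/n\ \big|\ \mathcal E\big)\le0.05.$$

*Proof.* With $v=\Gamma^{1/2}(u_n-u^*)$, Taylor's theorem gives $Z(\theta_n)-Z(u^*)=(f/4+o(1))\,v^\top Kv$. Theorem 5 gives $\pi_n\to f/\beta^*$, and Theorem 6 then gives the limit law. Since $2\omega_j=1+\beta^*/(2\kappa_j-\beta^*)$, equation (4) says that $\sum_j\omega_j=d$.

For the last claim, Székely and Bakirov (2003) proved that a positive semidefinite quadratic form $Q$ in centered Gaussians with $\mathbb EQ=1$ satisfies $\mathbb P(Q>z)\le\mathbb P(N_1^2>z)$ for $z\ge1.54$. ∎

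The limit law has mean $d$, exactly as it would if the model were correct. We can also compare $\beta^*$ with an oracle's choice of norm. For $b\in(0,2\kappa_1)$, recursion (3) gives asymptotic mean excess loss $V(b)/n$, where
$$V(b)=\frac f2\Big(\frac db+\sum_j\frac1{2\kappa_j-b}\Big).$$

**Corollary 8 (Near-Optimal Step Size).** *We have $V(\beta^*)\le2\min_bV(b)$. No smaller constant works for all dimensions and slopes.*

*Proof.* The first term of $V$ decreases in $b$ and the second increases. By (4) they are equal at $\beta^*$, so at every $b$ one of them is at least $V(\beta^*)/2$. If $\kappa_1=1$ and the other slopes tend to infinity, the ratio tends to $2(d+1)/(\sqrt d+1)^2$, which tends to $2$ as $d\to\infty$. ∎

### 3.4 Convergence of the Boundary

Since $Z$ may have several local minima, the results above are stated on the event of reaching a given one. In a single basin, they hold unconditionally.

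**Proposition 9 (Convergence).** *Let $u^*$ be a stable minimum.*

1. *If every direction is regular and $u^*\cdot\nabla Z(u)<0$ for all unit $u\ne\pm u^*$, then $\mathbb P(\mathcal E)=1$ for every seed set and every $\lambda>0$.*
2. *In general, for every $\eta>0$ there is a seed set, not necessarily in the support of $p^*$, with $\mathbb P(\mathcal E)>1-\eta$.*

The condition in the first part says that rotating toward $u^*$ always lowers the zero-one loss.

## 4 Example

Let $x=(x_{(0)},x_{(1)},x_{(2)})$ be uniform on the unit sphere, with true log-odds
$$x_{(0)}\,s(x),\qquad s(x)=1+24x_{(2)}^4.$$
Here $d=2$ and $u^*=(1,0,0)$. By (2), the first part of Proposition 9 applies. On the boundary circle, $\Gamma=I/2$ and $K=2\,\mathbb E[s(x)xx^\top\mid x_{(0)}=0]=\operatorname{diag}(4,16)$. Solving (4) shows that, from every seed set,
$$\|\theta_n\|\to15-\sqrt{97}\approx5.15\qquad\text{almost surely}.$$

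A natural guess for the limit would be the average of $s$ on the boundary, which is $10$. That norm would make the predicted probabilities calibrated to first order near $1/2$. It exceeds $2\kappa_1=8$, however, and in (3) it would give the rate $n^{-0.4}$. Uncertainty sampling instead becomes underconfident and attains $n^{-1/2}$.

Adding a small smooth even function of $x$ to $\mathbb E[y\mid x]$ leaves $Z$ unchanged. The same conclusions therefore hold for distributions whose Bayes boundary is curved.

## 5 Related Work and Discussion

The starting point is the gradient interpretation of Mussmann and Liang (2018a). Their convergence theorem uses regularization that grows with the budget and assumes bounded iterates. Mussmann and Liang (2018b) compute asymptotic variances for a two-stage variant with a fraction of random queries, under conditions implied by a well-specified model. They observe that boundary points say little about the norm. Lee and Chen (2026) prove asymptotic normality for well-specified logistic regression with forced exploration, using two-stage or L-optimal acquisition. Raj and Bach (2022), Liu and Li (2023), and Cui et al. (2026) study gradient updates whose learning rate is supplied by the user. To our knowledge, neither equation (4) nor a limit law for fully sequential, misspecified uncertainty sampling in several dimensions was previously known.

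The closest ideas come from one-dimensional sequential design. Lai and Robbins (1979, 1981) showed that the fluctuations of a Robbins–Monro scheme carry information of order $\log n$ about the slope, and that this suffices to estimate it. We also use their correspondence between running means and Robbins–Monro recursions. Wu (1985) proposed sampling at a fitted logistic quantile, and Ying and Wu (1997) analyzed such schemes, using truncation to handle misspecification. For $d=1$, equation (4) returns the true slope, as this literature suggests. The new phenomenon appears for $d\ge2$, where one norm must serve several slopes.

General consistency results for adaptive designs do not apply here (Lai and Wei, 1982; Chen et al., 1999). They assume a correct mean model and a smallest design eigenvalue that grows faster than $\log n$, whereas ours is $O(\log n)$. Our proof borrows the log-determinant potential of Lai and Wei (1982) and the Hessian comparison for the logistic loss of Bach (2010). Stating limit laws on the event of convergence follows Pelletier (1998).

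The results have limitations. Information about the norm accumulates logarithmically, so the seed can matter at any practical budget, and Corollary 7 is not a finite-sample guarantee. The band consumes about $\sum_{t\le n}1/r_t$ unlabeled points. Corollary 8 compares only scalar step sizes, and a matrix gain can do better. Finally, a wider band supplies its own information about the norm, and we make no claim for $\gamma\le1/2$.

## 6 Appendix

Section 6.1 reduces the theorems to the case of a single basin, and Section 6.2 fixes notation. We then obtain rough bounds from the training loss (6.3), confine the norm to a compact interval (6.4), identify its limit (6.5), and prove the central limit theorem (6.6).

### 6.1 Reduction to a Single Basin

Write $\mathbb E_t$ for expectation given the past at time $t$. Abbreviate $(x,y)=(x_{t+1},y_{t+1})$, and put $\rho_t=t^{-2\gamma}$. Consider any process that starts from a bounded, possibly random seed, computes $\theta_t$ by (1), and satisfies the following conditions with deterministic constants.

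- **(M1)** The point $x$ is bounded, and $(u_t\cdot x)^2=O(\rho_t)$. Given $x$ and the past, each label has probability at least some $\delta>0$.
- **(M2)** $\mathbb E_t[yx]=g(u_t)+O(\rho_t)$ and $\mathbb E_t[xx^\top]=\Gamma(u_t)+O(\rho_t)$. Here $g$ and $\Gamma$ are bounded even functions on the unit sphere that agree with those of Section 2 near $\pm u^*$. They satisfy $u\cdot g(u)=0$, $\Gamma(u)u=0$, and $\Gamma(u)\succeq c(I-uu^\top)$ for some $c>0$.
- **(M3)** $u^*\cdot g(u)\ge c\,(1-(u\cdot u^*)^2)$ for all unit $u$.

**Proposition 10.** *Under (M1)–(M3), almost surely $u_t\to u^*$ and the conclusions of Theorem 5 hold. The limit in Theorem 6 holds conditionally on every event of positive probability.*

*Proof of Theorems 5 and 6 and Proposition 9, given Proposition 10.* For $u$ in a compact set of regular directions and $t$ large, the mean of $h$ over accepted points is
$$\frac{\int q(s/r_t)F_h(u,s)\,ds}{\int q(s/r_t)F_1(u,s)\,ds}=\frac{F_h(u,0)}{f(u)}+O(r_t^2),$$
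because $q$ is even. This gives (M1) and (M2) on such a set. For $u\propto u^*+v$ with $v\perp u^*$, equation (2) gives
$$u^*\cdot g(u)=-v\cdot g(u)=v^\top\nabla^2Z(u^*)v/f+O(\|v\|^3).$$
So all three conditions hold on a small symmetric neighborhood $U$ of $\{\pm u^*\}$. Under the hypotheses of Proposition 9(1), they hold everywhere by compactness, which proves that part.

In general, modify the process whenever $u_t\notin U$. Draw $x$ uniformly from the unit sphere of $u_t^\perp$, and draw $y$ with mean $u^*\cdot x/2$. Outside $U$ we then have $\Gamma(u)=(I-uu^\top)/d$ and $g(u)=\Gamma(u)u^*/2$, so (M1)–(M3) hold.

Seed the modified process with the first $T$ points of the original, and couple the two until they leave $U$. They coincide on
$$\mathcal E_T=\{u_t\in U\text{ for all }t\ge T\}.$$
By Proposition 10, $\mathcal E_T\subset\mathcal E$ up to a null set, and both theorems hold on $\mathcal E_T$. The events $\mathcal E_T$ increase to $\mathcal E$ up to a null set, which proves the theorems.

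For Proposition 9(2), run the modified process from the start. For some $T$, it stays in $U$ from time $T$ on with probability above $1-\eta$. The same is true conditionally on some value of its first $T$ points. Use those points as the seed. ∎

### 6.2 Notation

The rest of the Appendix proves Proposition 10. Statements hold almost surely for large $t$, and constants may depend on the sample path. Finitely many initial terms of a sum are absorbed into $O(1)$. Put $\tau=\log t$. We write $\tilde O(X_t)$ for a quantity that is $O(t^\eta X_t)$ for every $\eta>0$.

**Coordinates.** Halve $\theta$, $K$, and $\beta^*$, which preserves (4). Write $x=(a,\xi)$, where $a=u^*\cdot x$ and $\xi=\Gamma^{-1/2}(x-au^*)$ is expressed in an eigenbasis of $K$. Write $\theta=(\beta,w)$ in the dual coordinates. After subtracting $t\log2$, the objective in (1) becomes
$$L_t(\theta)=\sum_{i\le t}\ell_i(\theta)+\tfrac12\theta^\top\Lambda\theta,\qquad\ell_i(\theta)=\log\cosh(\theta\cdot x_i)-y_i\,\theta\cdot x_i,$$
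with a block diagonal matrix $\Lambda=\operatorname{diag}(\lambda_0,\Lambda_1)\succ0$. Norms and unit vectors now refer to these coordinates. Conditions (M1)–(M3) persist with new constants.

Write $u_t=(u_t^0,u_t')$ and $\sigma_t=\|u_t'\|^2$. Put $v_t=u_t'/u_t^0$ if $\sigma_t\le1/2$, and $v_t=0$ otherwise. From (2) and (M1)–(M3),
$$\begin{aligned}
\mathbb E_t[a\xi]&=-v_t+O(\sigma_t+\rho_t),&\mathbb E_t[a^2]&=\|v_t\|^2+O(\sigma_t^{3/2}+\rho_t),\\
\mathbb E_t[y\xi]&=-Kv_t+O(\sigma_t+\rho_t),&\mathbb E_t[ya]&=v_t^\top Kv_t+O(\sigma_t^{3/2}+\rho_t),\\
\mathbb E_t[\xi\xi^\top]&=I+O(\sqrt{\sigma_t}+\rho_t),&a^2&\lesssim\sigma_t+\rho_t.
\end{aligned}\tag{5}$$
Moreover, $\mathbb E_t[a^2]$ and $\mathbb E_t[ya]$ are both at least $c\sigma_t-C\rho_t$.

**Two standard tools.** A martingale with bounded increments and predictable variation $Q_t$ converges on $\{Q_\infty<\infty\}$. Otherwise it is $O(\sqrt{Q_t\log\log Q_t})$ (Stout, 1970). In particular, it is both $o(Q_t)+O(1)$ and $O(\sqrt{(1+Q_t)\log\tau})$. We use these facts whenever we replace summands by their conditional means.

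Second, the running means of two sequences, with $\bar\alpha_0=\bar\alpha'_0=0$, satisfy
$$t\,\bar\alpha_t\bar\alpha_t'=\sum_{i<t}\Big[\alpha_{i+1}\bar\alpha_i'+\alpha_{i+1}'\bar\alpha_i-\bar\alpha_i\bar\alpha_i'+\frac{(\alpha_{i+1}-\bar\alpha_i)(\alpha_{i+1}'-\bar\alpha_i')}{i+1}\Big].\tag{6}$$
This is the usual update formula for a sample covariance.

### 6.3 Rough Bounds

The model predicts each queried label with probability close to $1/2$. We first show that this prevents it from fitting its training set much better than a coin.

Let $G_t=-L_t(\theta_t)$, $H_t=\nabla^2L_t(\theta_t)$, and $h_t=x_{t+1}^\top H_t^{-1}x_{t+1}$. With $s_i=\theta_t\cdot x_i$, the identity $\theta_t\cdot\nabla L_t(\theta_t)=0$ gives
$$G_t=\sum_{i\le t}(s_i\tanh s_i-\log\cosh s_i)+\tfrac12\theta_t^\top\Lambda\theta_t\ \asymp\ \sum_{i\le t}\min(s_i^2,1)+\|\theta_t\|^2.\tag{7}$$
Also $G_t\le t\log2$. Since $H_t=\Lambda+\sum_i\operatorname{sech}^2(s_i)x_ix_i^\top$, we have $\theta_t^\top H_t\theta_t\lesssim G_t$.

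**Lemma 11.** *We have $G_t=\tilde O(1)$ and $\tau\lesssim G_t\lesssim1+\sum_{i<t}h_i$.*

*Proof.* **Step 1: the second smallest eigenvalue of $H_t$ is $\gtrsim t$.** Let $A_t=\Lambda+\sum_{i\le t}x_ix_i^\top$. By (M2),
$$A_t\succeq c\sum_{i<t}(I-u_iu_i^\top)-o(t)I.$$
At most one eigenvalue of $\sum_{i<t}u_iu_i^\top$ exceeds $t/2$, so the claim holds for $A_t$.

For fixed $\theta$ and an integer $B\ge2$, the variable $\mathbf 1\{y\theta\cdot x\le-B\}-\delta\mathbf 1\{|\theta\cdot x|\ge B\}$ has nonnegative conditional mean. Take a net of polynomial size in the ball of radius $t$, fine enough to approximate all scores within $1$. Azuma's inequality and the Borel–Cantelli lemma give
$$\delta\,\#\{i:|s_i|\ge B+1\}\le\#\{i:y_is_i\le1-B\}+o(t)\le\frac t{B-1}+o(t).$$
The last step uses $\sum_i\log(1+e^{-2y_is_i})\le t\log2$. For large $B$, removing these points from $A_t$ leaves its second smallest eigenvalue $\gtrsim t$. Every remaining point has weight at least $\operatorname{sech}^2(B+1)$ in $H_t$.

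**Step 2: one update.** Strong convexity gives $\|\theta_{t+1}-\theta_t\|=O(1)$. Since $\log\operatorname{sech}^2$ is Lipschitz, $\nabla^2L_{t+1}\succeq cH_t$ on the segment between these points. Everywhere, $\nabla^2L_{t+1}\preceq CtI$. Moreover,
$$\nabla L_{t+1}(\theta_t)=(\tanh(\theta_t\cdot x)-y)x,\qquad|\theta_t\cdot x|\lesssim\sqrt{t\rho_t}\to0.$$
With $\zeta_t=-\ell_{t+1}(\theta_t)$, it follows that
$$\|x\|^2/t\ \lesssim\ L_{t+1}(\theta_t)-L_{t+1}(\theta_{t+1})=G_{t+1}-G_t-\zeta_t\ \lesssim\ h_t.\tag{8}$$
By (M1) and (M2), both $|\mathbb E_t\zeta_t|$ and $\zeta_t^2$ are $O((1+G_t)\rho_t)$. Hence $\sum_t\zeta_t/(1+G_t)$ converges.

**Step 3: iteration.** Fix a threshold $B'$. If $\|\theta_t\|\le B'$, then $h_t\le C_{B'}\,x^\top A_t^{-1}x$. The matrix determinant lemma gives
$$\sum_{i<t}x_{i+1}^\top A_i^{-1}x_{i+1}\lesssim\log(\det A_t/\det\Lambda)\lesssim\tau.$$

If $\|\theta_t\|>B'$, let $e$ be a unit eigenvector for the smallest eigenvalue of $H_t$. Step 1 and $\theta_t^\top H_t\theta_t\lesssim G_t$ give $1-(u_t\cdot e)^2\lesssim G_t/(tB'^2)$. Since $H_t\succeq\Lambda$,
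$$h_t\lesssim1/t+(x\cdot e)^2\lesssim1/t+G_t/(tB'^2),$$
with constants independent of $B'$.

Choosing $B'$ large, we obtain for any $\eta>0$
$$1+G_{t+1}\le(1+G_t)\exp\Big(\frac\eta t+\frac{\zeta_t}{1+G_t}\Big)+C_\eta\Big(\frac1t+x^\top A_t^{-1}x\Big).$$
Iterating gives $G_t\lesssim t^\eta\tau$, so $G_t=\tilde O(1)$. Since $2\gamma>1$, the series $\sum_t\zeta_t$ now converges as well. Summing (8) and using $\mathbb E_t\|x\|^2\gtrsim1$ proves the other two bounds. ∎

Let $\varepsilon_i=y_i\xi_i-\mathbb E_{i-1}[y_i\xi_i]$, with $\varepsilon_i=0$ on the seed. Define
$$S_t=\sum_{i\le t}a_i^2,\qquad p_t=-\frac1{\sqrt t}\sum_{i\le t}a_i\xi_i,\qquad m_t=\frac1{\sqrt t}\sum_{i\le t}y_i\xi_i,\qquad\nu_t=\frac1{\sqrt t}\sum_{i\le t}\varepsilon_i.$$
Then $\|p_t\|^2\lesssim S_t$ and $\|\nu_t\|^2\lesssim\log\tau$. Define also
$$J_t(b)=\sum_{i\le t}a_i(\tanh(ba_i)-y_i)-p_t^\top(bI-K)p_t.$$

**Lemma 12.** *We have $S_t+\sum_{i<t}\sigma_i\lesssim G_t$, and*
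$$m_t=\nu_t-Kp_t+\tilde O(t^{-1/2}),\qquad\sqrt t\,w_t=m_t+\beta_tp_t+\tilde O(t^{-1/2}),\tag{9}$$
$$J_t(\beta_t)+\lambda_0\beta_t=\nu_t\cdot p_t+o(1).\tag{10}$$
*Moreover, $J_t'(b)\ge-\tilde O(t^{-1/4})$ uniformly on any range $|b|\le\tilde O(1)$.*

*Proof.* By (M3) and (5),
$$\sum_{i\le t}y_ia_i\ge c\sum_{i<t}\sigma_i-O(1),\qquad S_t\lesssim1+\sum_{i<t}\sigma_i.$$
The first claim follows by taking a small fixed $b>0$ in
$$G_t\ge-L_t(b,0)\ge b\sum_{i\le t}y_ia_i-b^2(S_t+\lambda_0)/2.$$
Thus $\sum_{i<t}\sigma_i=\tilde O(1)$. Summing (5) now gives the first part of (9), as well as $\sum_{i\le t}\xi_i\xi_i^\top=tI+\tilde O(\sqrt t)$.

By (7), $\sum_i|\tanh s_i-s_i|\lesssim\|\theta_t\|G_t=\tilde O(1)$. The equation $\nabla_wL_t(\theta_t)=0$ therefore reads
$$(tI+\tilde O(\sqrt t))\,w_t=\sqrt t\,(m_t+\beta_tp_t)+\tilde O(1).$$
This gives $w_t=\tilde O(t^{-1/2})$ and the second part of (9).

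In $\partial_\beta L_t(\theta_t)=0$, substitute
$$\tanh s_i=\tanh(\beta_ta_i)+w_t\cdot\xi_i+O\big(\|w_t\|(\beta_t^2a_i^2+\|w_t\|^2)\big).$$
The errors sum to $\tilde O(t^{-1/2})$. Applying (9) to the term $w_t\cdot\sum_ia_i\xi_i=-\sqrt t\,w_t\cdot p_t$ gives (10).

Finally, $J_t'(b)=\sum_ia_i^2\operatorname{sech}^2(ba_i)-\|p_t\|^2$. Indices with $|a_i|>t^{-1/4}$ contribute $O(t^{-1/4}S_t)$ to $p_t$. Applying Cauchy–Schwarz to the others gives
$$\|p_t\|^2\le\sum_{i:\,|a_i|\le t^{-1/4}}a_i^2+\tilde O(t^{-1/4}).$$
On these indices, $\operatorname{sech}^2(ba_i)\ge1-b^2t^{-1/2}$. ∎

### 6.4 The Norm Stays in a Compact Interval

Put $\bar v_t=p_t/\sqrt t=\tilde O(t^{-1/2})$. This is the running mean of $-a_i\xi_i$, and it plays the role of the average past boundary. Define
$$D_t=\operatorname{dist}\big((1,\bar v_t),\,\mathbb Ru_t\big)^2,\qquad W_t=\sum_{i<t}D_i,\qquad R_t=\sqrt{(1+S_t)\log\tau}.$$
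Here $W_t$ measures the information about the norm, and $R_t$ bounds the noise. Lagrange's identity and (9) give
$$t\,\|\theta_t\|^2D_t\ge t\,\|w_t-\beta_t\bar v_t\|^2=\|m_t\|^2+o(1).\tag{11}$$
Also, $D_t\asymp\|v_t-\bar v_t\|^2$ when $\sigma_t\le1/2$.

Since $S_t=\tilde O(1)$, the series $\sum_i(|a_{i+1}|+\|\bar v_i\|)/i$ converges. So the last term of (6) is summable whenever one sequence is a coordinate of $-a_i\xi_i$ and the other is bounded.

**Lemma 13.** *We have $S_t\lesssim1+W_t+\|p_t\|^2$ and $G_t\lesssim\tau+W_t$. There are constants $0<b_-<b_+$ such that*
$$\pm J_t(b_\pm)\ge cW_t-CR_t.$$

*Proof.* Let $e_t=a_{t+1}+\bar v_t\cdot\xi_{t+1}$. By (M2), $\mathbb E_te_t^2\lesssim D_t+\rho_t$, so $\sum_{i<t}e_i^2\lesssim1+W_t$. By (6),
$$S_t-\|p_t\|^2=\sum_{i<t}e_i^2+\sum_{i<t}\big(\|\bar v_i\|^2-(\bar v_i\cdot\xi_{i+1})^2\big)+O(1).$$
The second sum converges by (5), which proves the first claim.

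By (7), $H_t-A_t=\tilde O(1)$. So the $ww$ block of $H_t$ is $tI+\tilde O(\sqrt t)$, and the $w\beta$ block is $-t\bar v_t+\tilde O(1)$. The Schur complement of the $ww$ block is at least $\lambda_0$. Block inversion gives $h_t\lesssim1/t+e_t^2$, and Lemma 11 gives the second claim.

For fixed $b$, equation (6) gives $J_t(b)=\sum_{i<t}X_i+O(1)$, where
$$X_t=a(\tanh(ba)-y)+(2a\xi+\bar v_t)^\top(bI-K)\bar v_t.$$
The conditional variance of $X_t$ is $O(\mathbb E_ta^2)$, so the martingale part of the sum is $O(R_t)$. It remains to bound $\mathbb E_tX_t$.

We first choose $b_-<\kappa_1$ and $b_+>\kappa_d$ so that, whenever $\rho_t/\sigma_t$ is below a small constant,
$$\pm\,\mathbb E_t[a(\tanh(b_\pm a)-y)]\gtrsim\sigma_t.\tag{12}$$
In this case $\mathbb E_ta^2\asymp\mathbb E_t[ya]\asymp\sigma_t$ and $|a|\lesssim\sqrt{\sigma_t}$. Any sufficiently small $b_->0$ therefore works.

For $b_+$, concavity of $\tanh$ on $[0,\infty)$ gives $\mathbb E_t[a\tanh(ba)]\gtrsim\min(b\sigma_t,\sqrt{\sigma_t})$. This proves (12) for all large $b$ when $\sigma_t$ is below a constant independent of $b$. Above that constant, we use
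$$\mathbb E_t[a(\tanh(ba)-y)]\ge2\delta\,\mathbb E_t|a|-1/b$$
and enlarge $b$.

With $b=b_\pm$ now fixed, choose a small $\sigma_*>0$. If $\sigma_t\le\sigma_*$, then (5) gives
$$\mathbb E_tX_t=(v_t-\bar v_t)^\top(bI-K)(v_t-\bar v_t)+O\big(\|v_t-\bar v_t\|^3+\|\bar v_t\|^3+\rho_t\big).$$
The first error is absorbed by the quadratic term, and the other two are summable. If $\sigma_t>\sigma_*$, then (12) and $\bar v_t\to0$ give $\pm\mathbb E_tX_t\gtrsim1\gtrsim D_t$. In both cases, $\pm\mathbb E_tX_t\ge cD_t$ up to a summable error. ∎

**Lemma 14.** *We have $W_t\gtrsim\tau/\log\tau$, and eventually $b_-\le\beta_t\le b_+$.*

*Proof.* Call $t$ *bad* if $\beta_t\notin[b_-,b_+]$. Note that $|\nu_t\cdot p_t|\lesssim R_t$. At a bad time, (10), the bound on $J_t'$, and Lemma 13 give
$$W_t+|\beta_t|\lesssim R_t.\tag{13}$$

At all times, (7) and (9) give $G_t\lesssim(1+\beta_t^2)(1+S_t)+\log\tau$. Combining this with $G_t\gtrsim\tau$, and Lemma 13 with (9), we get
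$$\tau\lesssim(1+\beta_t^2)(1+S_t),\qquad S_t\lesssim W_t+\|m_t\|^2+\log\tau.\tag{14}$$

At a bad time, $1+\beta_t^2\lesssim(1+S_t)\log\tau$, so $S_t\gtrsim\sqrt{\tau/\log\tau}$. Then (13) gives $W_t=o(S_t)$, and (14) gives $\|m_t\|^2\gtrsim S_t$. By (11), $tD_t\gtrsim1/\log\tau$.

At any other time, (14) gives $W_t+\|m_t\|^2\gtrsim\tau$. By (11), either $W_t\gtrsim\tau$ or $tD_t\gtrsim1$.

So every large time satisfies $W_t\gtrsim\tau$ or $D_t\gtrsim1/(t\log\tau)$. Applying this to all times in $[\sqrt t,t)$ gives $W_t\gtrsim\tau/\log\tau$. Finally, Lemmas 12 and 13 give
$$R_t^2\lesssim(\tau+W_t)\log\tau=o(W_t^2).$$
Hence (13) fails for all large $t$. ∎

It follows that $v_t=w_t/\beta_t=\tilde O(t^{-1/2})$. In particular $u_t\to u^*$ and $a_t=\tilde O(t^{-1/2})$. By (9),
$$v_t-\bar v_t=\frac{m_t}{\beta_t\sqrt t}+\tilde O(1/t).\tag{15}$$

### 6.5 Limit of the Norm

Let $\Delta$ denote a forward difference in time, and define
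$$\mu_{t,j}=\sum_{i<t}(v_{i,j}-\bar v_{i,j})^2,\qquad\mu_t=\sum_j\mu_{t,j}\asymp W_t,\qquad\hat\beta_t=\frac{\sum_j\kappa_j\mu_{t,j}}{\mu_t}\in[\kappa_1,\kappa_d].$$
By (15), $\Delta\mu_{t,j}=m_{t,j}^2/(t\beta_t^2)+\tilde O(t^{-3/2})$. The next lemma makes the argument of Section 3.1 exact. It does not require $\beta_t<2\kappa_1$.

**Lemma 15.** *We have $\beta_t-\hat\beta_t\to0$ and $\mu_t\asymp\tau$. For each $j$,*
$$Y_{t,j}:=\tau-\sum_{i<t}\hat\beta_i(2\kappa_j-\hat\beta_i)\,\Delta\mu_{i,j}=m_{t,j}^2+o(\tau).\tag{16}$$
*For every large $t$, there is a time $t'$ with $\tau-\sqrt\tau\le\log t'\le\tau$ and $\|m_{t'}\|^2=o(\tau)$. Finally, $G_t=(d/2+o(1))\tau$.*

*Proof.* Lemma 14 implies $R_t\lesssim\sqrt{(\tau+\mu_t)\log\tau}\lesssim\mu_t^{2/3}$. We apply (6) three times, using (5) and (15) to compute conditional means.

**First, take both sequences equal to $-a_i\xi_{i,j}$.** This gives
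$$p_{t,j}^2=\sum_{i<t}(2v_{i,j}\bar v_{i,j}-\bar v_{i,j}^2)+O(1)=\sum_{i<t}v_{i,j}^2-\mu_{t,j}+O(1).$$
We also have
$$S_t=\sum_{i<t}\|v_i\|^2+O(1),\qquad\sum_ia_i^4<\infty,\qquad\sum_{i\le t}y_ia_i=\sum_{i<t}v_i^\top Kv_i+O(R_t).$$
Hence $S_t-\|p_t\|^2=\mu_t+O(1)$ and $J_t(\beta_t)=\sum_j(\beta_t-\kappa_j)\mu_{t,j}+O(R_t)$. By (10),
$$|\beta_t-\hat\beta_t|\lesssim\mu_t^{-1/3}\lesssim\tau^{-1/4}.\tag{17}$$

**Second, take the sequences $\varepsilon_{i,j}$ and $-a_i\xi_{i,j}$.** This gives
$$T_t:=\sum_{i<t}\frac{\nu_{i,j}m_{i,j}}{i\beta_i}=\nu_{t,j}p_{t,j}-\sum_{i<t}\varepsilon_{i+1,j}\bar v_{i,j}+O(1).$$
The martingale on the right has variation $O(\sum_{i<t}\|\bar v_i\|^2)=O(\tau+\mu_t)$. Hence $T_t=O(\mu_t^{2/3})$.

Since $|\Delta\hat\beta_i|\lesssim\Delta\mu_i/\mu_i$, summation by parts gives $\sum_{i<t}\hat\beta_i\Delta T_i=O(\mu_t^{2/3})$. By (17), $(\beta_i-\hat\beta_i)\nu_{i,j}\to0$. Also $\sum_{i<t}|m_{i,j}|/i\lesssim\tau+\mu_t$. Therefore
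$$\sum_{i<t}\frac{\nu_{i,j}m_{i,j}}i=\sum_{i<t}\beta_i\Delta T_i=o(\tau+\mu_t).\tag{18}$$

**Third, take both sequences equal to $y_i\xi_{i,j}$.** By (9) and (15),
$$\sqrt i\,\kappa_jv_{i,j}=\nu_{i,j}-m_{i,j}+\kappa_jm_{i,j}/\beta_i+\tilde O(i^{-1/2}).$$
The last term of (6) sums to $\tau+O(1)$, and the martingale part has variation $O(\mu_t)$. Hence
$$m_{t,j}^2=\tau+\sum_{i<t}\frac{(1-2\kappa_j/\beta_i)\,m_{i,j}^2-2\nu_{i,j}m_{i,j}}i+o(\mu_t).$$
With (17) and (18), this proves (16) with error $o(\tau+\mu_t)$.

**Growth of $\mu_t$.** Expanding $\hat\beta_i^2\mu_i=(\sum_j\kappa_j\mu_{i,j})^2/\mu_i$ gives
$$\Delta(\hat\beta_i^2\mu_i)=\sum_j\hat\beta_i(2\kappa_j-\hat\beta_i)\Delta\mu_{i,j}+\tilde O(i^{-2}).$$
Summing our version of (16) over $j$ therefore yields
$$\hat\beta_t^2\mu_t+\|m_t\|^2=d\tau+o(\tau+\mu_t).\tag{19}$$
So $\mu_t\lesssim\tau$, and (16) holds as stated. It follows that $\sum_{i<t}\|m_i\|^2/i\lesssim\tau$. Thus some $t'$ in the stated range has $\|m_{t'}\|^2\lesssim\sqrt\tau$. Applying (19) at $t'$ gives $\mu_t\ge\mu_{t'}\gtrsim\tau$.

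**The training loss.** We have $\sum_{i\le t}s_i^4=O(1)$. By the identity in (7), and by (9),
$$2G_t=\sum_{i\le t}s_i^2+O(1)=\beta_t^2(S_t-\|p_t\|^2)+\|m_t\|^2+O(1).$$
This equals $d\tau+o(\tau)$ by (19). ∎

**Lemma 16.** *We have $\beta_t\to\beta^*$.*

*Proof.* Let $\bar b=\limsup_t\hat\beta_t$ and $k_j(b)=b(2\kappa_j-b)$. We first prove two bounds for an interval $[s,t)$ and a fixed $M>0$. Their errors are uniform in $s$.

**(i)** If $k_j(\hat\beta_i)\le M$ on $[s,t)$, then $\mu_{t,j}-\mu_{s,j}\ge M^{-1}\log(t/s)-o(\tau)$.

This is trivial if $s\ge t'$. Otherwise, (16) gives
$$M(\mu_{t',j}-\mu_{s,j})\ge\log(t'/s)-Y_{t',j}+Y_{s,j}\ge\log(t/s)-o(\tau),$$
and $\mu_{t,j}\ge\mu_{t',j}$.

**(ii)** If $2\kappa_j>\bar b$ and $k_j(\hat\beta_i)\ge M$ on $[s,t)$, then $\mu_{t,j}-\mu_{s,j}\le M^{-1}\log(t/s)+o(\tau)$.

Here $k_j(\hat\beta_i)>0$ for all large $i$, so $Y_{t,j}\le Y_{t',j}+\sqrt\tau$ for every large $t$. With (16), this gives $Y_{t,j}=o(\tau)$. Subtracting the definitions of $Y_{s,j}$ and $Y_{t,j}$ proves the bound.

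On $(0,2\kappa_1)$, define
$$\Psi(b)=\sum_j\frac{\kappa_j-b}{k_j(b)}=\frac1{2b}\Big(d-\sum_j\frac b{2\kappa_j-b}\Big).$$
This function is positive below $\beta^*$ and negative above it.

Suppose that $\bar b>\beta^*$. Fix a small $\eta>0$ and put $b=\bar b-2\eta$. Choose a time $s_0$ from which $\hat\beta_i\le\bar b+\eta$. Let $t\to\infty$ along times with $\hat\beta_t\ge\bar b-\eta$. For each such $t$, let $s\ge s_0$ be the smallest time for which $\hat\beta_i\ge b$ throughout $[s,t]$. Consider
$$\Phi_i=(\hat\beta_i-b)\mu_i=\sum_j(\kappa_j-b)\mu_{i,j}.$$
Then $\Phi_t\ge\eta\mu_t\gtrsim\tau$. Also $\Phi_s=O(1)$, since $\Phi$ has bounded increments and either $s=s_0$ or $\Phi_{s-1}<0$.

For $\kappa_j>b$, apply (ii) with $M_j=\min_{[b,\bar b+\eta]}k_j$. For $\kappa_j\le b$, apply (i) with $M_j=\max\{\eta,\ \max_{[b,\bar b+\eta]}k_j\}$. This gives
$$\Phi_t-\Phi_s\le\log(t/s)\sum_j\frac{\kappa_j-b}{M_j}+o(\tau).$$
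As $\eta\to0$, the sum tends to $\Psi(\bar b)<0$ if $\bar b<2\kappa_1$, and to $-\infty$ otherwise. For a small fixed $\eta$ we conclude that $\Phi_t\le o(\tau)$, a contradiction. Thus $\bar b\le\beta^*<2\kappa_1$, and (ii) is available for every $j$.

Now suppose that $\underline b=\liminf_t\hat\beta_t<\beta^*$. Put $b=\underline b+2\eta$, and take times $t$ with $\hat\beta_t\le\underline b+\eta$. Extend each backward as before, to an interval $[s,t]$ on which $\hat\beta_i\in[\underline b-\eta,b]$. Then $\Phi_s=O(1)$ and $-\Phi_t\gtrsim\tau$. Exchanging the roles of (i) and (ii) gives
$$\Phi_t-\Phi_s\ge c_\eta\log(t/s)-o(\tau),$$
where $c_\eta\to\Psi(\underline b)>0$ as $\eta\to0$. This is again a contradiction. So $\hat\beta_t\to\beta^*$, and Lemma 15 finishes the proof. ∎

Lemmas 14–16 prove the almost sure statements of Proposition 10.

### 6.6 Central Limit Theorem

We compare the boundary with the recursion whose norm is frozen at $\beta^*$. Fix a coordinate $j$ and suppress it from the notation. Put $\alpha=\kappa/\beta^*>1/2$ and $\bar\varepsilon_t=\nu_t/\sqrt t$.

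By (9) and (15), $v_t=\bar v_t+(\bar\varepsilon_t-\kappa\bar v_t)/\beta_t+\tilde O(1/t)$. Since $\bar v_t$ is the running mean of $-a_i\xi_i$,
$$\bar v_{t+1}=\bar v_t+\frac{(\bar\varepsilon_t-\kappa\bar v_t)/\beta_t+\psi_{t+1}}{t+1},\qquad\psi_{t+1}=-a\xi-v_t+\tilde O(1/t).$$
By (5), the partial sums of $\psi_i$ are $\tilde O(1)$. Summation by parts gives $\sum_{i>t}\psi_i/i=\tilde O(1/t)$. So $\hat v_t=\bar v_t+\sum_{i>t}\psi_i/i$ satisfies the same recursion with $\psi_{t+1}$ replaced by $\tilde O(1/t)$.

Define $z_t$, starting from zero at a large deterministic time, by
$$z_{t+1}=z_t+\frac{\bar\varepsilon_t-\kappa z_t}{\beta^*(t+1)}.$$
Since $\mathbb E\bar\varepsilon_t^2=O(1/t)$ and $\alpha>1/2$, Minkowski's inequality gives $\mathbb Ez_t^2=O(1/t)$. Subtracting the two recursions gives
$$\hat v_{t+1}-z_{t+1}=\Big(1-\frac\kappa{\beta_t(t+1)}\Big)(\hat v_t-z_t)+\frac{(1/\beta_t-1/\beta^*)(\bar\varepsilon_t-\kappa z_t)+\tilde O(1/t)}{t+1}.$$

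Fix $\alpha'\in(1/2,\min(\alpha,1))$. By Lemma 16, for every $\eta>0$ we have almost surely
$$|\hat v_t-z_t|\le O(t^{-\alpha'})+\eta\sum_{i<t}(i/t)^{\alpha'}\frac{|\bar\varepsilon_i-\kappa z_i|}i.$$
The sum has expectation $O(t^{-1/2})$, and $\eta$ is arbitrary. So $\sqrt t\,(\hat v_t-z_t)\to0$ in probability. Consequently $\sqrt t\,(v_t-\tilde v_t)\to0$ in probability, where
$$\tilde v_t=(1-\alpha)z_t+\bar\varepsilon_t/\beta^*.$$

The relation $(t+1)z_{t+1}=tz_t+\tilde v_t$ gives the exact recursion
$$\tilde v_{t+1}=\tilde v_t+\frac{\varepsilon_{t+1}-\kappa\tilde v_t}{\beta^*(t+1)}.$$
Up to a vanishing initial term, $\sqrt t\,\tilde v_t$ is therefore a sum of the bounded martingale differences $\varepsilon_i$ with deterministic weights
$$\frac{\sqrt t}{\beta^*i}\prod_{i<k\le t}\Big(1-\frac\alpha k\Big).$$
The largest weight tends to zero, and the sum of the squared weights tends to $1/(\beta^*(2\kappa-\beta^*))$. By (5), the conditional covariance of the vector $\varepsilon_i$ tends to $I$ almost surely.

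Apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) to linear combinations of the coordinates. It gives
$$\sqrt t\,v_t\ \Rightarrow\ \mathcal N\Big(0,\ \frac1{\beta^*}(2K-\beta^*I)^{-1}\Big)$$
stably. Because the covariance is deterministic, the same limit holds conditionally on every event of positive probability.

In the original coordinates, $v_t=\Gamma^{1/2}(u_t-u^*)/(u^*\cdot u_t)$, and $u^*\cdot u_t\to1$. Undoing the halving of $K$ and $\beta^*$ gives the factor $4$ in Theorem 6. This completes the proof of Proposition 10. ∎
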